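\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xeq}{x_{\mathrm{eq}}}
\newcommand{\xdif}{x_{\mathrm{dif}}}

\title{On Mistake Lower Bounds in Differentially Private Online Learning:
A Short Proof by Accelerating Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Dmitriev, Szab\'o and Sanyal for
concentrated Differentially Private (DP) online learners. Their proof, like the
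closely related one of Cohen, Lyu, Nelson, Sarl\'os and Stemmer, builds a hard
input for the given algorithm by repeated bisection of the time horizon. We use
instead one explicit random input, in which informative examples are separated
by independent geometric waiting times of shrinking mean. Its analysis reduces
to summing a geometric series, and it covers all values of $\e$ at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential Privacy (DP)~\cite{DMNS06} limits what the output of a learning
algorithm can reveal about any one training example. A basic question is how much
accuracy this guarantee costs. In offline learning, the cost can be infinite:
only classes of finite Littlestone dimension are privately
learnable~\cite{ABLMM22}.

In online learning, these same classes can be learned without privacy with a
number of mistakes that does not depend on the number of rounds
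$T$~\cite{Lit88}. The private learner of Golowich and Livni~\cite{GL21} makes
$O(\log T)$ mistakes, and Sanyal and Ramponi~\cite{SR22} asked whether growth
with $T$ is necessary. Dmitriev, Szab\'o and Sanyal~\cite{DSS24} proved that it
is for \emph{concentrated} learners. Roughly, these are the learners that keep to
a default prediction when the data give them no reason to abandon it.

\paragraph{Main Result}
We give a simpler proof of the main theorem of~\cite{DSS24}.
Theorem~\ref{thm:main} states the bound with explicit dependence on all
parameters. For fixed $\e$, it has the following consequence.

\begin{corollary}[Informal Corollary of Theorem~\ref{thm:main}]
Fix $\e>0$ and let $\delta$ be small enough. For any hypothesis class, every
$0.1$-concentrated $(\e,\delta)$-DP online learner makes
$\Omega(\min\{\log T,1/\delta\})$ expected mistakes on some realisable sequence
of length $T$.
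\end{corollary}

For $\e=1$, our adversary is this: \emph{having shown $i$ informative examples so
far, show one in the current round with probability $e^{3i}/T$}, and stop after a
prescribed number. Let $a_i$ be the probability that the learner first leaves
its default prediction while the count of informative examples equals $i$. We
show that $a_0\le 1/2$ and $a_i\le a_{i-1}/4+O(\delta)$. Adding these
inequalities shows that, with constant probability, the learner errs on all the
informative examples.

The adversary never inspects the learner's output probabilities. As a result,
the proof has no nested intervals, no choice between a left and a right half, and
no invariant or potential to maintain. It uses no external result.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $1/\delta=\infty$ when
$\delta=0$. We write $G\sim\mathrm{Geom}(p)$ if $G$ is a random positive integer
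with $\Pr[G>s]=(1-p)^s$ for all integers $s\ge0$, where $0^0=1$.

\subsection{Online Learning}

\begin{definition}[Online game]
Let $\hyp\subseteq\{0,1\}^{\cX}$. Before the game, the adversary fixes
$f^*\in\hyp$ and $x_1,\dots,x_T\in\cX$. In round $t$, the learner $\alg$ releases
a predictor $\hat f_t\in\{0,1\}^{\cX}$, computed from its random bits and the
first $t-1$ examples, and then sees the example $(x_t,f^*(x_t))$. Its number of
mistakes is $M_\alg=|\{t\in[T]:\hat f_t(x_t)\ne f^*(x_t)\}|$.
\end{definition}

We write $\alg(\tau)=(\hat f_1,\dots,\hat f_T)$ for the output on a sequence
$\tau$ of labelled examples.

\subsection{Differential Privacy}

\begin{definition}[Approximate differential privacy]
The learner $\alg$ is $(\e,\delta)$-DP if
$\Pr[\alg(\tau)\in E]\le e^{\e}\,\Pr[\alg(\tau')\in E]+\delta$ for every event
$E$ and all sequences $\tau,\tau'$ that differ in one round.
\end{definition}

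Applying the definition $g$ times gives \emph{group privacy}: if $\tau$ and
$\tau'$ differ in at most $g$ rounds, then
\begin{equation}\label{eq:group}
\Pr[\alg(\tau)\in E]\le e^{g\e}\,\Pr[\alg(\tau')\in E]
+\delta\sum_{j=0}^{g-1}e^{j\e}.
\end{equation}

\section{Related work}\label{sec:related}

The two closest works are \cite{DSS24} and the concurrent paper of Cohen, Lyu,
Nelson, Sarl\'os and Stemmer~\cite{CLNSS24}. The lower bound for threshold
monitors in \cite[Section~2]{CLNSS24} is the simplest earlier argument we know
that gives $\Omega(\log T)$ for $\delta$ as large as order $1/\log T$. Both
proofs keep an interval of rounds, find the half in which the algorithm is less
likely to react, and recurse into it, inserting one example per step. They must
then account for the halves that were skipped. This is done in~\cite{DSS24} by
two coupled recursions, and in~\cite{CLNSS24} by an accumulator and a potential
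function. Both arguments are carried out at a fixed $\e$, and \cite{DSS24} adds
one modification for smaller $\e$ and another for larger $\e$.

From these works we take the idea of studying the first time the algorithm
reacts, and that of offsetting each factor $e^{\e}$ by a contraction. The use of
about $1/\e$ examples at a time, and the easy $\log(1/\beta)$ part of the bound
(Case~I below), are from~\cite{DSS24}. Our contribution is to obtain the
contraction from memoryless waiting times, that is, from a pure birth process.
The events to which it applies partition the event that the learner reacts in
time, so nothing is skipped.

Random hard inputs are a standard tool in privacy lower bounds, as is the step of
changing one random entry so that the output becomes independent of it; see, for
example, \cite{BNSV15,HL26}. For online learning, Sanyal~\cite{San26} already
uses a random input that does not depend on the learner. It is built by recursive
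trisection and analysed through variance decompositions. At a small fixed $\e$,
it yields $\Omega(\min\{(\log T)^{2/3},1/\delta\})$ mistakes for point functions
on three elements, without concentration. Li, Wang and Ye~\cite{LWY24} prove
$\Omega(\log T)$ without concentration by a packing argument, for $\delta$
polynomially small in $T$. Neither result contains the theorem considered here.

\section{Lower Bound for Concentrated Private Online learners}\label{sec:main}

The statement uses two definitions from~\cite{DSS24}.

\begin{definition}
A tuple $(f_0,f_1,\xeq,\xdif)\in\hyp^2\times\cX^2$ is \emph{distinguishing} if
\[
f_1(\xeq)=f_0(\xeq)=f_0(\xdif)\ne f_1(\xdif).
\]
\end{definition}

We call $(\xeq,f_1(\xeq))$ the \emph{dummy} example and $(\xdif,f_1(\xdif))$ the
\emph{informative} example. We say that the learner \emph{fires} in round $t$ if
$\hat f_t(\xdif)=f_1(\xdif)$.

\begin{definition}
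The learner $\alg$ is \emph{$\beta$-concentrated} if, for some distinguishing
tuple, the probability that it ever fires on the sequence of $T$ dummy examples
is at most $\beta$.
\end{definition}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\hyp$ be any hypothesis class, and let $T\ge1$, $\e>0$, $0<\beta\le1/10$ and
$0\le\delta\le\min\{\e^2,\beta\}$. Put $d=\lceil1/\e\rceil$ and
$n=\lceil T/d\rceil$. For every $\beta$-concentrated $(\e,\delta)$-DP online
learner $\alg$ of $\hyp$, some adversary forces
\begin{equation}\label{eq:main}
\E[M_\alg]\ \ge\ \frac1{600}\,
\min\Bigl\{T,\ \frac1\delta,\ 1+\frac{\log(n/\beta)}{\e}\Bigr\}.
\end{equation}
\end{theorem}

We first compare this with the statement in~\cite{DSS24}. Under the same
hypotheses, that statement gives $\widetilde\Omega(\log(T/\beta)/\e)$ for
$T\le\exp(1/(32\delta))$ and $\widetilde\Omega(1/\delta)$ for larger $T$, where
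$\widetilde\Omega$ suppresses factors logarithmic in $\e$. Since $T\le nd$ and
$\log(n/\beta)\ge1$,
\begin{equation}\label{eq:compare}
\frac{\log(n/\beta)}{\e}\ \ge\ \frac{\log(T/\beta)}{\e\,(1+\log d)}
=\widetilde\Omega\Bigl(\frac{\log(T/\beta)}{\e}\Bigr),
\end{equation}
which is the first bound. For the second, note that
$\e(1+\log d)\le\e d\le1+\e$. Hence, when $T>\exp(1/(32\delta))$, every term of
the minimum in~\eqref{eq:main} is at least $1/(32(1+\e)\delta)$.

The caps $T$ and $1/\delta$ on the first bound, and the factor $1+\e$ in the
second, are not displayed in~\cite{DSS24}. The cap $T$ is forced by
$M_\alg\le T$. For fixed $\e$ the other two affect only constants, because
$\log(T/\beta)\le2/\delta$ when $T\le\exp(1/(32\delta))$. When $\e$ varies they
are necessary: Section~\ref{sec:examples} shows that \eqref{eq:main} is the best
possible bound for all parameter values, up to a factor $O(1+\log d)$.

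The idea of the proof is as follows. By privacy, the learner chooses its firing
time almost as if it had not seen the $i$-th informative example. But example
$i+1$ follows example $i$ much faster than example $i$ follows example $i-1$. A
time chosen without seeing example $i$ is therefore much less likely to fall in
the short gap after it than in the long gap before it. This gain outweighs the
factor lost to privacy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a tuple for which $\alg$ is $\beta$-concentrated. The adversary takes
$f^*=f_1$ and shows only dummy and informative examples. The learner errs on an
informative example unless it fires in that round. We give one adversary for the
dependence on $\beta$ and one for the dependence on $T$.

\medskip\noindent\textbf{Case I: dependence on $\beta$.}
Show the informative example in every round, and let
\[
m=\min\Bigl\{T,\ \Bigl\lceil\frac{\log(1/\beta)}{4\e}\Bigr\rceil\Bigr\}.
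\]
The output in a round $t\le m$ depends on only $t-1$ examples. By
\eqref{eq:group} with $g=t-1$, and since
$\delta/\e\le\sqrt\delta\le\sqrt\beta$, the learner fires in that round with
probability at most
\[
e^{(t-1)\e}\Bigl(\beta+\frac\delta\e\Bigr)
\le\beta^{-1/4}\bigl(\beta+\beta^{1/2}\bigr)
\le10^{-3/4}+10^{-1/4}<\frac34 .
\]
Thus $\E[M_\alg]\ge m/4$.

\medskip\noindent\textbf{Case II: dependence on $T$.}
Cut the rounds into $n$ consecutive blocks of length $d$, the last possibly
shorter. For a set $S$ of positive integers, let $\tau_S$ be the sequence with
informative examples in the blocks indexed by $S\cap[n]$ and dummy examples
elsewhere. Let $F(S)\in[n]$ be the first block in which $\alg$ fires on $\tau_S$,
with $F(S)=n$ if it never fires. We use the same random bits of $\alg$ for all
$S$. Put
\[
r=e^{3d\e},\qquad
k=\Bigl\lfloor\frac1{48d}\min\Bigl\{\frac{\log n}{\e},\frac1\delta\Bigr\}\Bigr\rfloor ,
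\]
so that $r^k\le n$. Independently of $\alg$, draw times
$0=t_0<t_1<\dots<t_{k+1}$ with independent gaps
\[
t_{i+1}-t_i\sim\mathrm{Geom}(r^i/n),\qquad 0\le i\le k .
\]
Let $S_i=\{t_1,\dots,t_i\}$. The adversary plays $\tau_{S_k}$. For $0\le i\le k$,
define
\[
a_i=\Pr[t_i\le F(S_k)<t_{i+1}]=\Pr[t_i\le F(S_i)<t_{i+1}] .
\]
The two probabilities are equal because $\tau_{S_k}$ and $\tau_{S_i}$ agree
before block $t_{i+1}$, and whether $F(S)=j$ does not depend on the input after
block $j$. By concentration,
\begin{equation}\label{eq:start}
a_0\le\Pr[F(\emptyset)<n]+\Pr[t_1>n]\le\beta+1/e<1/2 .
\end{equation}
We claim that, for $1\le i\le k$,
\begin{equation}\label{eq:step}
a_i\ \le\ e^{d\e}\,\Pr[t_i\le F(S_{i-1})<t_{i+1}]+3d\delta
\ \le\ \frac{e^{d\e}}{r-1}\,a_{i-1}+3d\delta .
\end{equation}
For the first inequality, condition on all the times and apply \eqref{eq:group}
with $g=d$ to $\tau_{S_i}$ and $\tau_{S_{i-1}}$, noting that $e^{j\e}<3$ for
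$j<d$. For the second, condition instead on $t_1,\dots,t_{i-1}$ and the random
bits of $\alg$. This fixes $s=F(S_{i-1})-t_{i-1}$. The next two gaps
$G\sim\mathrm{Geom}(p)$ and $G'\sim\mathrm{Geom}(rp)$, where $p=r^{i-1}/n$,
remain independent with these laws. If $s\ge0$, then
\begin{align*}
\Pr[G\le s<G+G']
&=\sum_{j=1}^{s}p(1-p)^{j-1}(1-rp)^{s-j}\\
&=\frac{(1-p)^s-(1-rp)^s}{r-1}
\ \le\ \frac{\Pr[0\le s<G]}{r-1}.
\end{align*}
If $s<0$, both probabilities are zero. The event $0\le s<G$ is the event
$t_{i-1}\le F(S_{i-1})<t_i$, so averaging proves~\eqref{eq:step}.

Since $d\e\ge1$, we have $e^{d\e}/(r-1)\le e/(e^3-1)<1/4$. Let
$a=a_0+\dots+a_k=\Pr[F(S_k)<t_{k+1}]$. Adding \eqref{eq:start} and all the
inequalities~\eqref{eq:step} gives
\[
a\le\frac12+\frac a4+3kd\delta\le\frac9{16}+\frac a4,
\qquad\text{so}\qquad a\le\frac34 .
\]
With probability at least $1/4$ we therefore have $t_k<F(S_k)\le n$. In that
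event, blocks $t_1,\dots,t_k$ have full length and the learner errs in all their
rounds. Thus $\E[M_\alg]\ge kd/4$ on average over the times, and hence for some
fixed choice of them.

\medskip
It remains to take the better of the two adversaries. If $m=T$, Case~I
proves~\eqref{eq:main}. Otherwise $1+\log(1/\beta)/\e\le5m$, and $d\le2m$ because
$\log(1/\beta)>2$. Therefore
\[
\min\Bigl\{\frac1\delta,\ 1+\frac{\log(n/\beta)}{\e}\Bigr\}
\le48(k+1)d+5m\le48kd+101m\le600\max\Bigl\{\frac{kd}4,\frac m4\Bigr\}.
\qedhere
\]
\end{proof}

\subsection{Examples of $\beta$-concentrated learners matching the bound}
\label{sec:examples}

This subsection is not needed for the lower bound. It confirms that the form
of~\eqref{eq:main} gives nothing away. The learners are known ones, namely
\emph{Name \& Shame}~\cite{DSS24} and AboveThreshold; compare
\cite[Observation~8]{CLNSS24}.

\begin{proposition}\label{prop:upper}
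Let $\hyp=\{f_0,f_1\}$, where $(f_0,f_1,\xeq,\xdif)$ is distinguishing. For all
parameters as in Theorem~\ref{thm:main}, some $\beta$-concentrated
$(\e,\delta)$-DP learner of $\hyp$ satisfies, against every adversary,
\[
\E[M_\alg]=O\Bigl(\min\Bigl\{T,\ \frac1\delta,\
1+\frac{\log(T/\beta)}{\e}\Bigr\}\Bigr).
\]
\end{proposition}

\begin{proof}
We give one learner for each term. Each outputs $f_0$ until it switches
permanently to $f_1$. Never switching costs at most $T$ mistakes.

The second learner tosses a coin of bias $\delta$ after each example, and
switches if the coin shows heads and the example contradicts $f_0$. It is
$0$-concentrated and makes at most $1/\delta$ expected mistakes. It is
$(0,\delta)$-DP, since an example matters only when its coin shows heads.

For the third, let $c_t$ count the examples among the first $t$ that contradict
$f_0$, and let $L=(4/\e)\log(2T^2/\beta)$. Draw independent Laplace variables
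$Z_0$ of scale $2/\e$ and $Z_1,\dots,Z_T$ of scale $4/\e$. Switch after the first
round $t$ with $c_t+Z_t\ge3L+Z_0$. By \cite[Theorem~3.23]{DR14}, this stopping
time is $(\e,0)$-DP whenever changing one example changes each $c_t$ by at most
one, as it does here. With probability at least $1-\beta/T$, we have $|Z_t|\le L$
for all $0\le t\le T$. In that event the learner does not switch while $c_t=0$,
and has switched once $c_t\ge5L$. So it is $\beta$-concentrated and makes at most
$5L+1+\beta$ expected mistakes.
\end{proof}

By~\eqref{eq:compare}, this matches Theorem~\ref{thm:main} up to a factor
$O(1+\log d)$. For instance, let $\beta=1/10$ and let $T$ be within one of
$\exp(1/(32\delta))$. If $\delta=\e^2\to0$, then $\log(T/\beta)/\e$ has order
$\e^{-3}$ while $O(\e^{-2})$ mistakes suffice, so the cap $1/\delta$ is needed.
If $\e=1/\delta\to\infty$, then $O(1)$ mistakes suffice, so the factor $1+\e$ is
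needed.

\section{Discussion}\label{sec:discussion}

\subsection{Connection to continual observation}

Case~II uses only three properties of the first firing time: it is private, it
does not depend on future inputs, and it is unlikely to occur on the dummy
sequence. The argument thus applies unchanged to the halting time of any
$(\e,\delta)$-DP algorithm that reads $T$ bits and halts on the all-zero stream
with probability at most $1/10$. On some stream, such an algorithm reads $kd$
ones without halting, with probability at least $1/4$. Up to constants, this is
the threshold monitor bound of \cite[Theorem~7]{CLNSS24}.

\subsection{Open problems}

In Case~II, concentration enters only through~\eqref{eq:start}, but it is
essential there. A learner that guesses at random fires almost immediately, so
its first firing time says nothing about what it has learned. Our proof therefore
does not address the conjecture of~\cite{DSS24} that a logarithmic bound holds
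for all private learners of point functions on three elements. At
$\delta=\Theta(1/\log T)$, the best lower bound we know for that problem is the
$\Omega((\log T)^{2/3})$ of~\cite{San26}.

\begin{thebibliography}{99}

\bibitem{ABLMM22}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran.
Private and online learnability are equivalent.
\emph{Journal of the ACM}, 69(4), 2022.

\bibitem{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan.
Differentially private release and learning of threshold functions.
In \emph{FOCS}, 2015.

\bibitem{CLNSS24}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer.
Lower bounds for differential privacy under continual observation and online
threshold queries.
In \emph{COLT}, 2024. arXiv:2403.00028.

\bibitem{DSS24}
D.~Dmitriev, K.~Szab\'o, and A.~Sanyal.
On the growth of mistakes in differentially private online learning: A lower
bound perspective.
In \emph{COLT}, 2024. arXiv:2402.16778.

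\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{GL21}
N.~Golowich and R.~Livni.
Littlestone classes are privately online learnable.
In \emph{NeurIPS}, 2021.

\bibitem{HL26}
C.~Harrison and E.~Leeman.
Tight lower bounds for differentially private continual counting.
arXiv:2609.17650, 2026.

\bibitem{LWY24}
B.~Li, W.~Wang, and P.~Ye.
The limits of differential privacy in online learning.
In \emph{NeurIPS}, 2024. arXiv:2411.05483.

\bibitem{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold
algorithm.
\emph{Machine Learning}, 2(4), 1988.

\bibitem{San26}
A.~Sanyal.
Private online learning and prediction for Littlestone classes.
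arXiv:2610.06822, 2026.

\bibitem{SR22}
A.~Sanyal and G.~Ramponi.
Open problem: Do you pay for privacy in online learning?
In \emph{COLT}, 2022.

\end{thebibliography}
\end{document}
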